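# Window Capacity: Exact Large-Population Minimax Error under Personalized $w$-Event Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under personalized $w$-event local differential privacy, user $i$ protects any $w_i$ consecutive values with budget $\epsilon_i$. We determine the optimal squared error of frequency estimation on worst-case infinite streams, including its constant. The domain size $d$ is fixed, the requirements come from a finite set and are independent of the data, and the number of users $n$ grows. Over all interactive protocols, the error per time slot is asymptotic to $(1-1/d)\big(1/\sum_i C(w_i,\epsilon_i)-1/n\big)$, where $C$ is a computable *window capacity*. Population division attains this capacity for every window size if and only if $e^\epsilon\le 1+d\big(d-2+\sqrt{(d-1)^2+1}\big)$. Above this threshold, every method that allocates budgets to slots is strictly suboptimal for long windows. For $e^\epsilon\ge 8w^2(d-1)d^{w-1}$, a new mechanism that lies in bursts is exactly optimal. For fixed $w$, its error decays as $e^{-\epsilon}$, against $e^{-\epsilon/w}$ for the best budget allocation.**

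***Index Terms*—local differential privacy, data stream, personalized privacy, minimax optimality.**

## I. Introduction

A platform that monitors a population needs a new histogram at every time slot. Under $w$-event local differential privacy (LDP) [2], [3], users randomize their own reports so that any $w$ consecutive values stay hidden. Du et al. [1] let each user choose both the window and the budget, and ask for the release with the least squared error.

Their methods, like those of [3], rest on two design rules. The first is *budget accounting*: each slot receives a budget, and the budgets in a window sum to at most $\epsilon$. The second is *population division*: a user spends the whole budget on one report per window [4]. These rules are supported by comparisons between particular mechanisms. The privacy definition allows much more, including memory, correlated noise and interaction. We ask what the best protocol achieves and when the two rules lose nothing.

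**Example 1.** *Scale the car-hailing scenario of [1] to $n$ drivers. There are $d=5$ locations and $\epsilon=1$. The window is 4 for 98% of the drivers and 8 for the rest. Let each driver send one randomized response per window, at a random phase. The squared error per slot is about $48.6/n$. Our results show that for large $n$ no protocol improves this constant in the worst case. With five locations, one report per window is optimal for all window sizes exactly when $\epsilon\le 3.600\ldots$*

**Contributions.**

- We prove that each user contributes one number, the window capacity, and that the sum of these numbers determines the asymptotic minimax error. We also determine the optimum under budget accounting (Section IV).
- For every $d\ge2$, we find the exact budget up to which population division, and likewise budget accounting, is optimal for all windows (Section IV). The proof rests on a sharp inequality for subsets of the $d$-ary Hamming space.
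- We introduce Burst Randomized Response and prove it exactly optimal when $e^\epsilon\ge8w^2(d-1)d^{w-1}$. We also find the capacity to first order as $\epsilon\to\infty$, uniformly in $w$ (Section V).

All optimality claims concern worst-case streams, fixed $d$, and large populations with finitely many requirement types assigned independently of the data. Adaptive methods may still gain on streams that barely change.

## II. Related Work

### A. Local Differential Privacy on Streaming Data

Kellaris et al. [2] defined $w$-event privacy, and Ren et al. [3] brought it to the local model. Personalized windows appear in [5] for the central model and in [1] for the local model. These works bound the error of their own methods. Correlated noise has been used on finite streams under user-level privacy [6], [7]. Drawing the noise before the data arrive is an idea of Ohrimenko, Wirth and Wu [7].

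### B. Optimal Local Mechanisms

Kairouz, Oh and Viswanath [8] showed that optimal one-shot mechanisms are two-valued for a broad class of objectives. For one categorical value, subset selection [9] has the optimal constant [10]–[12]. Asi, Feldman and Talwar [13] proved a corresponding result for unit vectors. Order-optimal lower bounds for interactive protocols appear in [14], [15]. Our lower bound adapts the Fisher-information method of Barnes, Chen and Özgür [15].

### C. Average Distance in Hamming Space

Our threshold is tied to the minimum average distance problem of Ahlswede and Katona [16]. For binary codes, Fu, Wei and Yeung [17] gave a linear programming bound, which Yu and Tan [18] improved. Fang and Huang [19] settled density $1/8$, and Yu [20] found the dimension-free optimum at all sufficiently small densities. We need every alphabet size and the densities just below $1/d$, where the linear programming bound is too weak even for $d=2$.

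TABLE I: Summary of related work.

| Work | Sliding windows | Personalized | Lower bound |
|---|---|---|---|
| LDP-IDS [3] | ✓ | × | none |
| PLDP-IDS [1] | ✓ | ✓ | none |
| [10]–[12] | × | × | exact constant, one report |
| [14], [15] | × | × | order, interactive |
| This paper | ✓ | ✓ | exact constant, interactive |

## III. Problem Settings

### A. Data Streams

Let $\Omega=\{0,\dots,d-1\}$ with $d\ge2$, and put $m=d-1$. Write $u$ for the uniform distribution on $\Omega$, $e_j$ for the $j$-th unit vector, and $\|\cdot\|$ for the Euclidean norm. Up to horizon $T$, each of $n\ge2$ users holds a stream $x_i\in\Omega^T$. The histogram at slot $t$ is $f_t=\frac1n\sum_ie_{x_{i,t}}$. Two streams are *$w$-neighbors* if they agree outside some $w$ consecutive slots.

### B. Privacy Definition

A *protocol* may have any number of rounds. A user's message may depend on her stream, her private coins and all earlier messages. The transcript $Y$ includes the server's coins and takes countably many values. As for every communication protocol, its law factorizes:
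$$\Pr[Y=y\mid x_1,\dots,x_n]=Q_0(y)\prod_iQ_i(y\mid x_i).\tag{1}$$

**Definition 1** (following [1], [3]). Let $w_i\ge1$ and $0<\epsilon_i<\infty$. A protocol is *$(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP* if replacing any $x_i$ by a $w_i$-neighbor changes the probability of each transcript by a factor of at most $e^{\epsilon_i}$.

**Definition 2.** A protocol uses *budget accounting* if each report of user $i$ is an LDP randomizer applied to her current value with fresh coins. Randomizers and their budgets may depend on the transcript so far. On every transcript, her budgets in any $w_i$ consecutive slots sum to at most $\epsilon_i$.

Definition 2 formalizes the constraint in the optimization problem of [1]. It covers the methods of [1] and [3].

### C. Problem Definition

An adversary chooses $n$ streams, which are dealt to the users in uniformly random order. This models requirements that are independent of the data. Define
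$$R_T=\inf_{\text{EPLDP protocols}}\ \max_{\text{streams}}\ \frac1T\sum_{t\le T}\mathbb E\|\hat f_t-f_t\|^2,\qquad R=\liminf_{T\to\infty}R_T.$$
Let $R^{\rm acc}$ be the same quantity for budget-accounting protocols. Estimates may be biased and may use the whole transcript. Our mechanisms nevertheless run in real time.

## IV. Window Capacity and Population Division

### A. Window Capacity

The *gain* of a distribution $q$ on $\Omega$ is $g(q)=\frac dm\|q-u\|^2\in[0,1]$. A law $\nu$ on $\Omega^T$ is *admissible* if $\nu(x)\le e^\epsilon\nu(x')$ for all $w$-neighbors $x,x'$. Let $\nu_t$ be its marginal at slot $t$, and put $G(\nu)=\sum_tg(\nu_t)$.

**Definition 3.** Let $c_T(w,\epsilon)$ be the maximum of $G$ over admissible laws on $\Omega^T$. The *window capacity* is $C(w,\epsilon)=\inf_Tc_T(w,\epsilon)/T$.

With $\lambda=e^\epsilon-1$, the one-slot gain and the *accounting capacity* are
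$$h(\epsilon)=\max_{1\le k\le m}\frac{k(d-k)\lambda^2}{m(d+k\lambda)^2},\qquad B(w,\epsilon)=\max_{a_t\ge0,\ \sum a_t\le\epsilon}\ \frac1w\sum_{t=1}^wh(a_t).$$

**Lemma IV.1.** *We have $c_1=h(\epsilon)$, $c_T/T\to C$, and*
$$\frac{c_T}{T+w-1}\le C\le\frac{c_T}T,\qquad \frac{h(\epsilon)}w\le B\le C.$$
*Moreover, $wC(w,\epsilon)\to\kappa(\epsilon):=\sup_bc_b(b,\epsilon)\le2\epsilon$ as $w\to\infty$.*

*Proof.* See Appendix IX-A. □

Thus a finite optimization computes $C$ to any desired accuracy.

### B. Correlated Relabeling

Each user has a noise process $N_1,N_2,\dots$ on $\Omega$, independent of the data. Its law is public and may depend on a public random phase, drawn independently for each user. Given the phase, every prefix must have an admissible law. Let $q_{i,t}$ be the law of user $i$'s symbol $N_t$ given her phase. Put $k_{i,t}=\mathbb E\,g(q_{i,t})$ and $K_t=\sum_ik_{i,t}$.

**Algorithm 1: Correlated Relabeling (CR), at slot $t$**

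1. User $i$ privately draws her next noise symbol $N_t$.
2. She sends a permutation $\sigma$ of $\Omega$, uniform subject to $\sigma(x_{i,t})=N_t$.
3. The server sets $Z_i[j]=q_{i,t}(\sigma(j))-1/d$ for each $j\in\Omega$.
4. It publishes $\hat f_t=u+\sum_iZ_i/K_t$.

For *block noise*, take independent copies of a maximizer for $c_b$, separated by $w-1$ uniform symbols, with a uniform phase. Then $k_{i,t}=c_b/(b+w-1)$, which tends to $C$ as $b$ grows. The case $b=1$ is population division with subset selection, and it has $k_{i,t}=h(\epsilon)/w$.

### C. Analysis

**Time Complexity Analysis.** Given the noise and its marginals, CR takes $O(d)$ time per user and slot.

**Privacy Analysis.**

**Theorem IV.1.** *CR is $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

**Utility Analysis.**

**Theorem IV.2.** *If $K_t>0$, then CR satisfies*
$$\mathbb E\|\hat f_t-f_t\|^2\le\frac n{n-1}\cdot\frac md\Big(\frac1{K_t}-\frac1n\Big).$$

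*Proof.* Appendix IX-B proves both theorems. □

**Theorem IV.3 (Exact minimax error).** *Fix $d$ and a finite set of requirements. Uniformly over populations with requirements in this set, as $n\to\infty$,*
$$R=(1+o(1))\Big(1-\frac1d\Big)\Big(\frac1{\sum_iC(w_i,\epsilon_i)}-\frac1n\Big).$$
*The same formula holds for $R^{\rm acc}$ with $B$ in place of $C$.*

*Proof.* See Appendix IX-C. □

So an optimal protocol can treat each user separately, with no common window and no re-perturbation across groups.

**Theorem IV.4 (Sharp threshold).** *Let*
$$\epsilon^*(d)=\ln\Big(1+d\big(d-2+\sqrt{(d-1)^2+1}\,\big)\Big).$$

*(a) If $\epsilon\le\epsilon^*(d)$, then $C(w,\epsilon)=B(w,\epsilon)=h(\epsilon)/w$ for every $w$.*

*(b) If $\epsilon>\epsilon^*(d)$, then $C(w,\epsilon)>B(w,\epsilon)$ for all sufficiently large $w$.*

*Proof.* See Appendices IX-D and IX-E. □

## V. Enhanced Approaches

### A. Burst Randomized Response

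Budget accounting charges for each slot separately. Definition 1 charges only once for a change anywhere in a window, so a user gains by placing her lies close together. Let $r>1$ solve
$$r^{w-1}(r-1)=m\,d^{w-1}e^{-\epsilon}.$$

**Algorithm 2: Burst Randomized Response (BRR)**

1. Outside a burst, send the true value with probability $1/r$.
2. Otherwise start a burst. Send a uniformly random false value now, and uniformly random values in the next $w-1$ slots.

The user does not announce her bursts. For $w=1$, BRR is generalized randomized response. Appendix IX-F shows that BRR is a form of CR, and the server uses the CR estimate.

### B. Analysis

**Theorem V.1.** *For all $w$ and $\epsilon$, BRR is $w$-event $\epsilon$-LDP, and its gain per slot tends to $\beta^2$, where*
$$\beta=\frac{d-r}{m\,(1+w(r-1))}.$$
*If $e^\epsilon\ge8w^2m\,d^{w-1}$, then $C(w,\epsilon)=\beta^2$.*

*Proof.* See Appendix IX-F. □

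For identical users, the error in Theorem IV.3 is proportional to $1/C-1$. Fix $w,d$ and let $\epsilon\to\infty$. Then
$$1/C-1\sim2(wm+1)d^{w-1}e^{-\epsilon},\qquad 1/B-1=\Theta(e^{-\epsilon/w}).$$
The second estimate uses $1-h(a)\sim2de^{-a}$: some slot receives at most $\epsilon/w$, and the equal split is feasible. The loss from budget accounting is therefore unbounded for each $w\ge2$, although at budgets that give weak privacy.

Between the two exact regimes we have a first-order formula. With $D$ denoting relative entropy, let
$$\Gamma(\rho)=\sup\Big\{\frac1b\sum_{t\le b}g(q_t):\ b\ge1,\ \frac1b\sum_{t\le b}D(q_t\|u)\le\rho\Big\}.$$

**Theorem V.2.** *Always $C(w,\epsilon)\le\Gamma(\epsilon/w)$. For fixed $d$, the ratio of the two sides tends to 1 as $\epsilon\to\infty$, uniformly in $w$.*

*Proof.* See Appendix IX-G. □

## VI. Numerical Illustration

These numbers are evaluations of our formulas, not experiments. For $d=2,3,5,10$, the threshold $\epsilon^*(d)$ is about $1.342$, $2.371$, $3.600$, $5.145$.

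TABLE II: Limiting error for identical users.

| $d$ | $w$ | $\epsilon$ | $nR^{\rm acc}$ | $nR$ |
|---|---|---|---|---|
| 5 | 120 | 1.5 | 568.9 | 568.9 |
| 2 | 120 | 1.5 | 148.2 | between 137.3 and 139.2 |
| 2 | 2 | $\ln100$ | 0.247 | 0.062 |

The first two rows use the default parameters of [1] and lie on opposite sides of the threshold. In the second row, the upper end comes from block noise with $b=2$. The lower end comes from $\kappa\le\lambda/8$, which follows from (2) and (4) when $d=2$.

## VII. Conclusion

On worst-case streams with large populations, the optimal error is determined by a sum of window capacities. Population division attains the capacity for all windows exactly up to $\epsilon^*(d)$, and bursts attain it at large budgets. A closed form for $C$ between these regimes remains open.

## VIII. AI-Generated Content Acknowledgement

This paper, including its proofs, was written by an AI system.

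## IX. Appendix

Under the uniform law $U$ on $\Omega^b$, a function has an orthogonal decomposition $F=\sum_SF_S$ [21, Ch. 8]. Here $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Put $W_k(F)=\sum_{|S|=k}\mathbb EF_S^2$. In particular, $W_1(F)=\sum_t\operatorname{Var}\mathbb E[F\mid x_t]$.

### A. Proof of Lemma IV.1

We start with a two-value property in the spirit of [8].

**Lemma IX.1.** *If $b\le w$, every maximizer for $c_b$ is proportional to $1+\lambda1_A$ for some $A\subseteq\Omega^b$. For every law of this form,*
$$G=\frac{\omega^2}{m(\tau+\alpha)^2},\qquad\text{where }\ \alpha=d\,U(A),\quad\omega=d\sqrt{W_1(1_A)},\quad\tau=d/\lambda.\tag{2}$$

*Proof.* Here admissibility means $\max\nu\le e^\epsilon\min\nu$. If $\nu$ is not of the stated form, there is an $x$ such that $(1-s)\nu+s\delta_x$ is admissible for all small $|s|$. Since $\nu$ has full support, its marginals move with $s$. So $G$ is strictly convex in $s$, and $\nu$ is not a maximizer. Formula (2) follows from $\nu_t(j)=(1+\lambda\,\mathbb E[1_A\mid x_t=j])/(d+\lambda\alpha)$. □

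Taking $b=1$ gives $c_1=h(\epsilon)$. The marginal of an admissible law on an interval is admissible. Hence $c_T$ is subadditive and $c_T/T\to C$.

Block noise is admissible because a window meets at most one block. This gives $C\ge c_T/(T+w-1)$. Independent symbols with periodic budgets $a_1,\dots,a_w$ are also admissible, so $C\ge B\ge h/w$.

For $b\le w$ we now have $c_b(b,\epsilon)/(b+w-1)\le C\le\kappa/w$, and therefore $wC\to\kappa$. Finally, an admissible law on one window satisfies
$$\sum_tD(\nu_t\|u)\le D(\nu\|U)\le\epsilon.\tag{3}$$
Pinsker's inequality gives $g(q)\le\|q-u\|_1^2\le2D(q\|u)$, so $\kappa\le2\epsilon$. □

### B. Proofs of Theorems IV.1 and IV.2

Fix a user's phase, and let $\nu$ be the law of her noise prefix. She sends $\sigma_1,\dots,\sigma_T$ with probability $\nu(\sigma_1(x_1),\dots,\sigma_T(x_T))/(m!)^T$. Relabeling each slot maps neighbors to neighbors, which proves privacy.

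For utility, fix $t$ and drop it from the notation. Given the phase, $\|Z_i\|^2$ and $\mathbb EZ_i[x_i]$ both equal $\frac mdg(q_i)$. The entries of $Z_i$ sum to zero, and those other than $Z_i[x_i]$ are exchangeable. Averaging over the phase gives
$$\mathbb EZ_i=k_i(e_{x_i}-u),\qquad\mathbb E\|Z_i\|^2=\tfrac mdk_i.$$
For a fixed dealing, the variance of $\hat f$ is therefore $\frac md\big(1/K-\sum_ik_i^2/K^2\big)$.

The bias is $\sum_is_ie_{x_i}$, where $s_i=k_i/K-1/n$ and $\sum_is_i=0$. Over the random dealing, its mean square is
$$\Pr[x_1\ne x_2]\sum_is_i^2\le\frac n{n-1}\cdot\frac md\Big(\frac{\sum_ik_i^2}{K^2}-\frac1n\Big).$$
Adding the variance proves the bound. □

### C. Proof of Theorem IV.3

The upper bound for $R$ follows from Theorem IV.2 with block noise and $b\to\infty$. For $R^{\rm acc}$, use independent symbols with optimal periodic budgets and a uniform phase.

For the lower bound, draw $\theta_1,\dots,\theta_T$ independently from the Dirichlet law with parameter vector $au$. Given $\theta$, draw all $x_{i,t}\sim\theta_t$ independently. This prior is exchangeable in the users, so its Bayes risk is at most the worst-case risk. Put
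$$v=\mathbb E(1-\|\theta_t\|^2)=\frac md\cdot\frac a{a+1},\qquad\text{so that}\quad\mathbb E\|\theta_t-u\|^2=v/a.$$

*Step 1: one slot.* Let $V_{i,t}=\mathbb E[e_{x_{i,t}}\mid Y,\theta]-\theta_t$ and $V=\sum_iV_{i,t}$. By (1), the users' streams are independent given $(Y,\theta)$. So for $i\ne j$,
$$\mathbb E\langle V_{i,t},V_{j,t}\rangle=\mathbb E\langle e_{x_{i,t}}-\theta_t,\,e_{x_{j,t}}-\theta_t\rangle=0.$$
Define $J_t$ by $vJ_t=\mathbb E\|V\|^2=\sum_i\mathbb E\|V_{i,t}\|^2$. Then $J_t\le n$.

Let $M=\mathbb E[f_t\mid Y,\theta]=\theta_t+V/n$. Since $\mathbb E\|f_t-\theta_t\|^2=v/n$, orthogonality gives
$$\mathbb E\|\hat f_t-f_t\|^2=\mathbb E\|\hat f_t-M\|^2+\frac vn\Big(1-\frac{J_t}n\Big).$$
Consider the test vector
$$S=V-a(\theta_t-u)=\mathbb E\big[nf_t+au-(n+a)\theta_t\bigm|Y,\theta\big].$$
By conjugacy, $\mathbb E[\theta_t\mid x,Y]=(nf_t+au)/(n+a)$. Hence $\mathbb E\langle S,\hat f_t\rangle=0$ for every estimate of finite risk. Since $\mathbb E[V\mid\theta]=0$, we also have
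$$\mathbb E\|S\|^2=v(J_t+a),\qquad\mathbb E\langle S,M\rangle=-v(1-J_t/n).$$
Cauchy–Schwarz applied to $\mathbb E\langle S,\hat f_t-M\rangle$ now yields
$$\mathbb E\|\hat f_t-f_t\|^2\ge v\Big(1-\frac{J_t}n\Big)\Big(\frac{1-J_t/n}{J_t+a}+\frac1n\Big)\ge v\Big(\frac1{J_t+a}-\frac1n\Big).$$

*Step 2: one user.* Cut time into blocks of length $L$. Given $(Y,\theta)$, user $i$'s stream has law proportional to $Q_i(Y\mid x)\prod_t\theta_t(x_t)$. Sum out the slots outside one block. By Definition 1, the law on the block is proportional to $\nu(x)\prod_t\theta_t(x_t)$ for some admissible $\nu$.

Let $\Phi(\theta)$ be the maximum, over admissible $\nu$, of $\sum_t\|\tilde\nu_t-\theta_t\|^2$, where $\tilde\nu$ is this tilted law. Admissible laws form a compact set and are strictly positive, so $\Phi$ is continuous and bounded. It equals $\frac mdc_L$ when every $\theta_t=u$. Hence $\mathbb E\Phi/v\to c_L$ as $a\to\infty$.

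*Step 3: averaging.* Fix $\eta>0$. Choose $L$, and then $a$, so that $v\ge(1-\eta)m/d$ and $\mathbb E\Phi/(vL)\le(1+\eta)C$ for each of the finitely many requirements. These choices do not depend on $n$ or on the protocol.

With $K=\sum_iC(w_i,\epsilon_i)$, the time average of $J_t$ is at most $(1+\eta)K+O(nL/T)$. By Jensen's inequality,
$$R\ge v\Big(\frac1{(1+\eta)K+a}-\frac1n\Big).$$
Since $h/w\le C\le h<1$, the ratio $K/n$ stays in a compact subset of $(0,1)$. Let $n\to\infty$ and then $\eta\to0$.

Under budget accounting, $Q_i(Y\mid\cdot)$ is a product over slots. Take $L=w_i$ for user $i$, and restrict $\Phi$ to product laws whose log-ratios sum to at most $\epsilon_i$. The same argument gives $B$ in place of $C$. □

### D. A Sharp Inequality for the First Level

Put $\zeta=-1/m$ and $\gamma=\sqrt{m^2+1}-m$, so that $2m\gamma=1-\gamma^2$.

**Lemma IX.2.** *Let $F$ be integer-valued on $\Omega^b$, and let $p$ be the fractional part of $d\,\mathbb EF$. Then*
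$$d^2\big(\operatorname{Var}F-W_1(F)\big)\ge mp(1-p)+E(F),\qquad E(F):=d\sum_{k\ge3}(1-\zeta^{k-2})W_k(F)\ge0.$$

*Proof.* Take independent uniform permutations $\pi_1,\dots,\pi_b$ of $\Omega$, and let $N=\sum_jF(\pi_1(j),\dots,\pi_b(j))$. This is an integer with mean $d\,\mathbb EF$, so $\operatorname{Var}N\ge p(1-p)$.

Replacing a symbol by a uniformly random different one multiplies centered functions by $\zeta$ in expectation. So two distinct summands of $N$ have covariance $\sum_{k\ge1}\zeta^kW_k$. Therefore
$$m\operatorname{Var}N=md\sum_{k\ge1}(1+m\zeta^k)W_k=d^2\sum_{k\ge2}W_k-E(F).\qquad\square$$

For indicators with $d=2$, this recovers the bound of [17].

**Proposition IX.1.** *Let $A\subseteq\Omega^b$, with $\alpha$ and $\omega$ as in (2), and let $0\le p\le1$.*

*(a) If $\alpha=k+p$ for an integer $1\le k\le d-2$, then $\omega\le(1-p)\omega_k+p\,\omega_{k+1}$, where $\omega_k=\sqrt{k(d-k)}$.*

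*(b) If $\alpha=p$ and $\delta=1-p$, then $\omega\le\sqrt m\,(p+\gamma\delta)$.*

*Proof.* Write $\chi=1_A$ and $W_k=W_k(\chi)$.

(a) Lemma IX.2 gives
$$\omega^2\le\alpha(d-\alpha)-mp(1-p)=(1-p)\omega_k^2+p\,\omega_{k+1}^2-(d-2)p(1-p).$$
The square of the claimed bound is the same expression with $(\omega_k-\omega_{k+1})^2$ in place of $d-2$. This suffices, because $(\omega_k-\omega_{k+1})^2\le|\omega_k^2-\omega_{k+1}^2|=|d-2k-1|\le d-2$.

(b) Lemma IX.2 and direct expansion give, respectively,
$$\omega^2\le mp^2+p\delta-E(\chi),\tag{4}$$
$$m(p+\gamma\delta)^2=mp^2+p\delta-\gamma^2\delta(1-d\delta).\tag{5}$$
Suppose that (b) fails. Then $0<\delta<1/d$ and
$$E(\chi)<\gamma^2\delta(1-d\delta).\tag{6}$$
Let $\ell_t=\mathbb E[\chi\mid x_t]-\mathbb E\chi$. We show that every $\ell_t$ is small, and then that this contradicts (6).

*Step 1: $\max\ell_t-\min\ell_t<\delta$ for every $t$.* Let $\chi_j$ be the restriction of $\chi$ to $x_t=j$, with mean $p_j$. The function $F=\sum_j\chi_j$ is integer-valued with mean $p$, and
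$$\omega^2=\sum_{i<j}(p_i-p_j)^2+W_1(F).$$
The fractional part of $dp$ is $1-d\delta$. So Lemma IX.2 gives $W_1(F)\le\operatorname{Var}F-\frac md\delta(1-d\delta)$. Also
$$\mathbb EF^2\le\sum_{i,j}\min(p_i,p_j)=dp-\sum_{i<j}|p_i-p_j|.$$
With $\varphi(s)=s(1-s)$, these combine to
$$\omega^2\le p(d-p)-\sum_{i<j}\varphi(|p_i-p_j|)-\tfrac md\delta(1-d\delta).$$
Let $\Delta=\max p_j-\min p_j\le p$. The two extreme indices contribute $\varphi(\Delta)$ to the sum. By subadditivity of $\varphi$, each other index contributes at least $\varphi(\Delta)$ when paired with both extremes. So the sum is at least $m\varphi(\Delta)$.

If $\Delta\ge\delta$, then $\varphi(\Delta)\ge p\delta$, and $\omega^2\le mp^2+p\delta-\frac md\delta(1-d\delta)$. Since $m/d>\gamma^2$, (5) shows that (b) holds, a contradiction.

*Step 2: the case $d\ge3$.* By Step 1, $\operatorname{Var}\ell_t\le2\delta^2/9$ if $d=3$, and $\operatorname{Var}\ell_t\le\delta^2/4$ if $d\ge4$. Both bounds are at most $2/81$.

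Start from singletons and merge groups $J$ of coordinates for as long as $v_J=\sum_{t\in J}\operatorname{Var}\ell_t$ stays at most $2/81$. At the end at most one group has $v_J\le1/81$, so there are at most $1+81W_1$ groups.

Fix a group $J$. Obtain $x'$ from a uniform $x$ by resampling $J$, and put
$$I_J=\tfrac12\Pr[\chi(x)\ne\chi(x')]=\sum_{S\cap J\ne\emptyset}\mathbb E\chi_S^2,\qquad X=\sum_{t\in J}\big(\ell_t(x_t)-\ell_t(x'_t)\big).$$
Then $\mathbb EX^2=\mathbb E[(\chi(x)-\chi(x'))X]=2v_J$. Hölder's inequality gives $(2v_J)^4\le(2I_J)^3\,\mathbb EX^4$.

- If $d=3$, each summand of $X$ has fourth moment $9/4$ times its squared variance. Hence $\mathbb EX^4\le3(2v_J)^2$, and $I_J\ge(27/4)^{1/3}v_J\ge1.889\,v_J$.
- If $d\ge4$, the summands are bounded by $\delta$. Hence $\mathbb EX^4\le2v_J(6v_J+\delta^2)$, and $I_J\ge(432/91)^{1/3}v_J\ge1.68\,v_J$.

On the other hand, a set $S$ meets at most $\min(|S|,1+81W_1)$ groups. Therefore
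$$\frac{\sum_JI_J}{W_1}\le\frac{2\operatorname{Var}\chi}{W_1}-1+81\sum_{k\ge3}W_k.$$
Put $y=\delta/p<1/m$. Since (b) fails,
$$\frac{\operatorname{Var}\chi}{W_1}<\Psi(y):=\frac{m+dy}{m(1+\gamma y)^2}.$$
On $[0,1/m]$, the logarithmic derivative of $\Psi$ is at least $dm/(m^2+d)-1/m>0$. Also $\Psi(1/m)=1+m/(m^2+1)$. Using (6) and $1-\zeta^{k-2}\ge1-m^{-2}$, we get
$$\frac{\sum_JI_J}{W_1}<2\Psi(y)-1+\frac{81\gamma^2\delta(1-d\delta)}{d(1-m^{-2})}.$$

If $d\ge4$, use $\gamma<1/(2m)$ and $\delta(1-d\delta)\le1/(4d)$. The right side is at most $1.6+81/2048<1.68$.

If $d=3$, the last term is at most $2.01\,\delta(1-3\delta)$. For $\delta\ge0.3$, the right side is at most $1.8+0.061$. For $\delta\le0.3$, we have $y\le3/7$, and the right side is at most $1.710+0.168$. Both values are below $1.889$.

Since $\sum_Jv_J=W_1$, every case is a contradiction.

*Step 3: the case $d=2$.* We use a trigonometric argument, as do [19] at density $1/8$. Identify $\Omega$ with $\{\pm1\}$ and write
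$$H(x)=\chi(x)-\chi(-x)=\sum_ta_tx_t+H_3(x),$$
where $H_3$ collects the terms of degree at least 3. After sign changes, Step 1 gives $0\le a_t<\delta<1/2$. Since (b) fails, $\sum_ta_t^2=\omega^2>(p+\gamma\delta)^2>1/2$. Moreover $\mathbb EH_3^2=E(\chi)=:E$, and $E<\gamma^2/8$ by (6).

As $H$ is integer-valued,
$$\prod_t\cos(2\pi a_t)=\mathbb E\cos(2\pi H_3)\ge1-2\pi^2E>\tfrac12.$$
Let $s_t=\min(a_t,\frac12-a_t)$. Then $|\cos2\pi a_t|\le\exp(-2\pi^2s_t^2)$. Taking logarithms gives $\sum_ts_t^2\le2E<1/16$. The product is positive, so an even number of the $a_t$ exceed $1/4$.

- If none does, then $\sum a_t^2=\sum s_t^2<1/16$.
- If exactly two do, their $s_t$ sum to more than $1-2\delta$. Then $\sum a_t^2<\frac12-(1-2\delta)+2E<\frac12$ by (6).
- If four or more do, say $a_1,\dots,a_4$, then their sum is $\mathbb E[H\cdot(x_1+\dots+x_4)]\le\mathbb E|x_1+\dots+x_4|=3/2$. So $s_1+\dots+s_4\ge1/2$, and $\sum s_t^2\ge1/16$.

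Each case is a contradiction. □

### E. Proof of Theorem IV.4

With $\tau=d/\lambda$, the condition $\epsilon\le\epsilon^*(d)$ is equivalent to $\tau/(1+\tau)\ge\gamma$. Let $L(\alpha)=\sqrt{m\,h(\epsilon)}\,(\tau+\alpha)$. By (2), a set has $G\le h$ exactly when $\omega\le L(\alpha)$. By the definition of $h$, we have $L(k)\ge\omega_k$ for $1\le k\le m$.

(a) Complementing $A$ preserves $\omega$, so assume $\alpha\le d/2$. If $\alpha>1$, Proposition IX.1(a) gives $\omega\le L(\alpha)$, because $L$ is affine. If $\alpha=p\le1$, then by Proposition IX.1(b),
$$L(p)\ge\sqrt m\,\frac{\tau+p}{\tau+1}=\sqrt m\Big(p+\frac\tau{1+\tau}\,\delta\Big)\ge\sqrt m\,(p+\gamma\delta)\ge\omega.\tag{7}$$
Thus $c_w\le h$, and Lemma IV.1 gives the claim.

(b) Now $\tau<\gamma/(1-\gamma)<1$. Then $\sqrt k/(\tau+k)\le1/(\tau+1)$ for all $k\ge1$. So $h$ is attained at $k=1$, and the first inequality in (7) is an equality.

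Take $A=\{x_1=0,\ x_2\ne0\}$. It has $\delta=1/d$ and $\omega^2=mp^2+p\delta$. By (5), $\omega=\sqrt m\,(p+\gamma\delta)>L(p)$. Hence $\kappa>h(\epsilon)$.

Let $s=\sup_wwB(w,\epsilon)$. We claim that a finite split attains $s$. The function $h$ is a maximum of finitely many analytic functions of the form $ca^2+O(a^3)$ with $c>0$. So $h(a)/a$ increases on some interval $(0,a_0]$, and merging two parts of size at most $a_0/2$ loses nothing. Thus $1+2\epsilon/a_0$ parts suffice, and compactness proves the claim.

If the optimal split has one positive part, then $s\le h(\epsilon)<\kappa$. If it has $b\ge2$ positive parts, the product of the optimal one-slot laws takes at least three values. By Lemma IX.1 it is not a maximizer, so $s<c_b(b,\epsilon)\le\kappa$. In both cases $wB\le s<\kappa=\lim_wwC$. □

### F. Proof of Theorem V.1

Put $z=e^{-\epsilon}$ and $\Lambda=md^{w-1}z$. For $x\in\Omega^T$, let $\operatorname{cov}(x)$ be the least number of windows covering the nonzero entries of $x$. Let $\nu^*(x)=z^{\operatorname{cov}(x)}/\mathcal Z_T$, which has the form of an exponential mechanism [22]. It is admissible because $\operatorname{cov}$ changes by at most one between neighbors.

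A *rod* is an interval of $w$ slots, truncated at $T$, together with a word on it whose first symbol is nonzero. Greedy covering from the left is optimal. It identifies each $x$ with a set of $\operatorname{cov}(x)$ disjoint rods, and every set of disjoint rods arises exactly once.

*Step 1: privacy and gain.* For $T\ge w$ we have $\mathcal Z_T=\mathcal Z_{T-1}+\Lambda\mathcal Z_{T-w}$. Since $1/r+\Lambda r^{-w}=1$, the renewal theorem shows that $\mathcal Z_Tr^{-T}$ has a positive limit.

Consider a prefix of length $t$ with $k$ rods, the last of which extends $j\ge0$ slots beyond $t$. Its probability under $\nu^*$ is
$$z^kd^j\mathcal Z_{T-t-j}/\mathcal Z_T=(1+o(1))\,z^kd^jr^{-t-j},$$
uniformly as $T-t\to\infty$. The limit is the law of the renewal process that emits a zero with probability $1/r$ and a uniformly random rod otherwise. So this process has admissible prefixes.

Run CR with this noise and keep only $y=\sigma^{-1}(0)$. The result is BRR, which is therefore private. The nonzero noise symbols are equally likely. So the gain at slot $t$ is $\beta_t^2$, where $\beta_t=1-\frac dm\Pr[N_t\ne0]$, and the server can still form $Z=\beta_t(e_y-u)$. With $\pi=1-1/r$, the renewal theorem gives
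$$\Pr[N_t\ne0]\to\frac{\pi\,(1+(w-1)m/d)}{1+(w-1)\pi}.$$
This simplifies to $\beta_t\to\beta$. The uniform estimate above also gives $G(\nu^*)/T\to\beta^2$.

It remains to prove $G(\nu)\le G(\nu^*)$ for every admissible $\nu$, assuming $\Lambda\le1/(8w^2)$.

*Step 2: linearization.* Relabel each slot so that 0 is a most likely symbol of $\nu_t$. This preserves $G$ and admissibility. Define
$$a_t(j)=\nu_t(0)-\nu_t(j)+\nu^*_t(0)-\nu^*_t(j),\qquad F(x)=\sum_ta_t(x_t).$$
Factoring the differences of squares gives
$$\tfrac md\big(G(\nu^*)-G(\nu)\big)=\mathbb E_\nu F-\mathbb E_{\nu^*}F=\operatorname{Cov}_{\nu^*}(\psi,F),\qquad\psi=\nu/\nu^*.$$
Under $\nu^*$ each rod is present with probability at most $z$, so $\nu^*_t(0)\ge1-w\Lambda\ge7/8$. Hence $a_t(0)=0$, and $a_t(j)\in[3/4,2]$ for $j\ne0$. Thus $F$ is a sum over rods, each contributing between $3/4$ and $2w$.

Adding a rod $v$ to $x$ multiplies $\nu^*$ by exactly $z$, and multiplies $\nu$ by at least $z$. Hence $\psi(x+v)\ge\psi(x)$.

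*Step 3: the covariance is nonnegative.* Give each rod a death clock of rate 1 and a birth clock of rate $z$. A birth succeeds if the rod overlaps no present rod. The resulting chain $(X_s)$ is irreducible and reversible for $\nu^*$. Let
$$H(x)=\int_0^\infty\big(\mathbb E_xF(X_s)-\mathbb E_{\nu^*}F\big)\,ds.$$
The generator maps $H$ to $\mathbb E_{\nu^*}F-F$. By reversibility,
$$\operatorname{Cov}_{\nu^*}(\psi,F)=\sum_{x,v}z\,\nu^*(x)\big(\psi(x+v)-\psi(x)\big)\big(H(x+v)-H(x)\big),$$
where $v$ ranges over the rods that can be added to $x$. So it suffices to show that $H(x+v)\ge H(x)$.

Run two copies from $x+v$ and $x$ with the same clocks. Let $D_s$ count the rods present in exactly one copy. Each of them dies at rate 1. A new one appears only through the birth of a rod that overlaps one of them. This happens at rate at most $\xi D_s$, where $\xi=(2w-1)\Lambda$. Hence $\int_0^\infty\mathbb ED_s\,ds\le1/(1-\xi)$.

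The rod $v$ is present in the first copy alone until one of its two clocks rings, which takes mean time $1/(1+z)$. Therefore
$$H(x+v)-H(x)\ge\frac{3/4}{1+z}-2w\Big(\frac1{1-\xi}-\frac1{1+z}\Big)=\frac1{1+z}\Big(\frac34-\frac{2w(z+\xi)}{1-\xi}\Big).$$
Since $z+\xi\le2w\Lambda\le1/(4w)$, the last fraction is at most $2/3$, and the difference is positive. Thus $c_T=G(\nu^*)$ for every $T$, and $C=\beta^2$. □

### G. Proof of Theorem V.2

The upper bound follows from (3) and $C\le c_w/w$.

For the lower bound, it suffices to treat sequences with $\epsilon\to\infty$ and $\rho=\epsilon/w\to\rho_0\in[0,\infty]$. If $\rho_0=\infty$, then $C\ge h(\rho)\to1$, while $\Gamma\le1$. Otherwise $w\to\infty$.

Fix a small $\eta>0$ and a list $q_1,\dots,q_b$ with mean gain $\bar g$ and mean divergence $\bar D$. By repeating the list we may take $b$ large. Let $P=\bigotimes_tq_t$. By the law of large numbers, the set $A=\{P/U\le e^{b(\bar D+\eta)}\}$ has $P(A)\ge1-\eta$.

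Put $\nu=(1-\eta)P(\cdot\mid A)+\eta U$. For large $b$, it satisfies $\max\nu/\min\nu\le e^a$ with $a=b(\bar D+2\eta)$. It is within $2\eta$ of $P$ in total variation, so $G(\nu)\ge b(\bar g-O(\eta))$.

Keep $b$ fixed, and let $L=\max\{b,(w+b)/\lfloor\epsilon/a\rfloor\}$. Start independent copies of $\nu$ at the slots $\lceil jL\rceil$, and fill the other slots uniformly. The copies are disjoint, and a window meets at most $\lfloor\epsilon/a\rfloor$ of them. So this noise is admissible, and
$$C\ge\frac{G(\nu)}L\ge(1-o(1))\,(\bar g-O(\eta))\min\Big\{1,\frac\rho{\bar D+2\eta}\Big\}.$$

If $\rho_0>0$, choose a list that nearly attains $\Gamma(\rho_0)$. The function $\Gamma$ is continuous at $\rho_0$: it is nondecreasing, and padding lists with $u$ shows that $\Gamma(\rho)/\rho$ is nonincreasing.

If $\rho_0=0$, use $\Gamma(\rho)\le\rho\sup_{q\ne u}g(q)/D(q\|u)$, and choose a single $q$ that nearly attains this finite supremum.

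In both cases, letting $\eta\to0$ gives $C/\Gamma(\rho)\to1$. □
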